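# How small can the groups be? Sharp thresholds for σ-Ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The σ-Ridge method of Ignatiadis and Lolas tunes one ridge penalty for each of $K$ feature groups by cross-validating a single parameter. It attains the oracle risk when $K$ is fixed and every group has size proportional to the sample size $n$. We determine how far this requirement can be relaxed in the Gaussian random effects model with $p\asymp n$, well-conditioned Gaussian features and bounded total signal. Let $m\to\infty$ be the size of the smallest group. We prove that σ-Ridge remains optimal if $m\gg\sqrt{n\log n}$ or if $K=o(\log m)$. Neither the exponent $1/2$ nor the order $\log m$ can be improved. For $m\le n^{1/2-\eta}$ we construct models in which, with probability tending to one, every point of the σ-Ridge path, for every pilot penalty, has risk exceeding the oracle risk by any prescribed constant factor. The condition number and the total signal depend only on $\eta$ and that factor. The groups can be taken either all of size $m$, or at most $\log_2 m$ in number. In the second case an optimally tuned Group Lasso attains the oracle risk.

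## 1 Introduction

When side-information divides the features of a regression into groups $\mathcal G_1,\dots,\mathcal G_K$, each group can be given its own ridge penalty:

$$
\hat w(\lambda)=\arg\min_{w}\Big\{\frac1{2n}\sum_{i=1}^n(Y_i-x_i^\top w)^2+\sum_{g=1}^K\frac{\lambda_g}{2}\|w_{\mathcal G_g}\|^2\Big\},\qquad \lambda\in(0,\infty]^K. \tag{1}
$$

A standard model for the choice of $\lambda$ has $p_g=|\mathcal G_g|$ and, independently,

$$
w_j\sim\mathcal N(0,a_g/p_g)\ \ (j\in\mathcal G_g),\qquad x_i\sim\mathcal N(0,\Sigma),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2),\qquad Y_i=x_i^\top w+\varepsilon_i. \tag{2}
$$

Here $a_g>0$ is the signal in group $g$. The oracle penalties $\lambda_g^*=p_g\sigma^2/(na_g)$ make (1) the posterior mean.

Ignatiadis and Lolas (2020), henceforth IL, estimate the $a_g$ by the method of moments and cross-validate the noise level that enters the moment equations. They prove that the resulting procedure, σ-Ridge, is asymptotically optimal, and hence at least as good as the Group Lasso. Their theorem takes $K$ fixed and $p_g\asymp n$ for all $g$.

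Useful side-information often produces many groups, or a few small groups that hold much of the signal. We therefore let $K$ and $m=\min_g p_g$ vary with $n$. We keep $p\asymp n$, the spectrum of $\Sigma$ bounded away from $0$ and $\infty$, and $\sum_g a_g$ bounded, and we let $m\to\infty$. Our findings are as follows.

1. **Two sufficient conditions.** σ-Ridge is asymptotically optimal if $m\gg\sqrt{n\log n}$ or if $K=o(\log m)$ (Theorem 1).
2. **Both are sharp.** For $m\le n^{1/2-\eta}$, σ-Ridge can lose any prescribed constant factor in risk with only $\log_2m$ groups (Theorem 2).
3. **Equal groups.** For groups of equal size the critical exponent of $K$ is $1/2$. The method is optimal for $K=o(\sqrt{n/\log n})$ and can fail for $K\asymp n^{1/2+\eta}$ (Theorems 1 and 2).
4. **The limitation belongs to the method.** In our examples, cross-validation over all $K$ penalties, subject to a bound on the implied signal, attains the oracle risk. In the example with few groups so does an optimally tuned Group Lasso, which reverses the comparison made by IL (Corollary 1).

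### 1.1 Why does σ-Ridge fail?

The moment equations are well conditioned in a weighted $\ell^2$ norm. The natural norm for the signals $a_g$, however, is $\ell^1$, and a well-conditioned system can amplify errors greatly in $\ell^1$.

Take a chain of groups, each four times as large as the one before. Tie neighbouring groups together by highly correlated triples of features, with one member in the smaller group and two in the larger. The errors $y_g$ in the estimated signals then nearly satisfy

$$4y_{g-1}+4y_g+y_{g+1}=0,$$

which is solved by $y_g=(-2)^g$. A sampling fluctuation of size $m^{-1/2}$ in the first group thus reaches order one after about $\frac12\log_2m$ groups. There it drives the estimated signal of an important group to zero, and the group is discarded. Most of the proof consists in showing that neither the nonnegativity constraints nor the tuning parameters can prevent a loss of this size.

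### 1.2 Related work

The closest result is Theorem 2 of IL. It allows non-Gaussian distributions and gives almost sure convergence, whereas we assume (2) and prove convergence in probability. We reuse the outline of its proof, and the comparison of entrywise squares from Lemma 2 of IL. We know of no published threshold on $K$ or $m$ for this method.

Moment equations for group penalties go back to van de Wiel et al. (2016). They observed extreme and negative solutions, and suggested collinearity as a cause. Van Nee et al. (2021) stabilize such equations by a second layer of shrinkage. Our example proves that the instability can affect prediction even when $\Sigma$ and the normalized moment system have bounded condition numbers.

The linear algebra behind the example has known precedents. Tessera (2011) gave a sparse symmetric matrix that is invertible on $\ell^2$ but not on $\ell^\infty$. The exponential ill-conditioning of nonsymmetric Toeplitz matrices is classical (Reichel and Trefethen, 1992). We also use the self-regularizing property of nonnegative least squares (Slawski and Hein, 2013).

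Uniform consistency of leave-one-out cross-validation over compact sets of penalties was proved by Hastie et al. (2022) for one penalty and by IL for fixed $K$. We need it for growing $K$ and for penalties that tend to zero, and we prove such a version.

### 1.3 Outline

Section 2 recalls the method. Section 3 proves optimality under the two sufficient conditions. Section 4 constructs the counterexamples, and Section 5 discusses their scope. The lemmas are proved in the appendices.

## 2 The method: σ-Ridge regression

Let $X$ be the $n\times p$ design matrix and $S=X^\top X/n$. Subscripts $g,h$ select the rows or columns of a group. Ordinary ridge regression with a pilot penalty $\ell>0$ gives

$$\tilde w=Mw+N\varepsilon/\sqrt n,\qquad M=(S+\ell I)^{-1}S,\qquad N=(S+\ell I)^{-1}X^\top/\sqrt n .$$

Define

$$\hat u_g=\|\tilde w_g\|^2,\qquad B_{gh}=\|M_{gh}\|_F^2/p_h,\qquad v_g=\|N_g\|_F^2/n .$$

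Given $X$, the vector $\xi=\hat u-Ba-\sigma^2v$ has mean zero. For a trial noise level $s>0$, put $b=\hat u-s^2v$ and

$$
\hat a(s,\ell)=\arg\min_{z\ge0}\|Bz-b\|^2,\qquad \hat\lambda_g(s,\ell)=\frac{p_gs^2}{n\,\hat a_g(s,\ell)} . \tag{3}
$$

This is the σ-Ridge path of IL, parametrized by signals instead of inverse penalties. If $\hat a_g=0$, then $\hat\lambda_g=\infty$ and group $g$ is discarded.

The method chooses $s$ to minimize $\mathrm{CV}(\hat\lambda(s,\ell))$, where

$$\mathrm{CV}(\lambda)=\frac1n\sum_i\big(Y_i-x_i^\top\hat w^{(i)}(\lambda)\big)^2$$

and $\hat w^{(i)}$ minimizes (1) with the $i$-th term removed. The prediction risk is $R(\hat w)=\sigma^2+\|\Sigma^{1/2}(\hat w-w)\|^2$, and we write $R(\lambda)=R(\hat w(\lambda))$.

We record some deterministic facts. The entries of $B$ are nonnegative, its column sums are at most $\|M\|^2$, and $v_g\le\|N\|^2p_g/n$. With $P=\operatorname{diag}(p_g)$, the matrix $\tilde B=P^{-1/2}BP^{1/2}$ is symmetric. The optimality conditions for (3) are

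$$
B^\top(B\hat a-b)\ge0,\quad\text{with equality in every coordinate where }\hat a_g>0. \tag{4}
$$

They give $\|B\hat a\|^2=\langle B\hat a,b\rangle\le\langle B\hat a,\hat u\rangle$. Since $(B\hat a)_g\ge B_{gg}\hat a_g$, it follows that

$$
\|\hat a\|\le\|\hat u\|\big/\min_gB_{gg}\qquad\text{for every }s. \tag{5}
$$

## 3 Optimality of σ-Ridge with small groups

We consider model (2) as $n\to\infty$ under the following assumptions.

- **(H1)** $p/n\to\gamma\in(0,\infty)$ and $m\to\infty$. In particular $K\le p/m=o(n)$.
- **(H2)** The eigenvalues of $\Sigma$ lie in a fixed interval $[h_1,h_2]\subset(0,\infty)$.
- **(H3)** $\sigma>0$ is fixed and $\sum_ga_g$ is bounded.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between lines. "W.h.p." means with probability tending to one.

**Theorem 1 (Optimality).** *Assume (H1–3) and one of the conditions*

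$$\text{(i)}\ \ \frac{m^2}{n\log n}\to\infty,\qquad\qquad\text{(ii)}\ \ \frac{K}{\log m}\to0 .$$

*Let $V,V'\subset(0,\infty)$ be compact with $\sigma\in V$. Let $\ell\in V'$ be any data-driven pilot penalty, and let $\hat s$ minimize $\mathrm{CV}(\hat\lambda(s,\ell))$ over $V$. Then*

$$R(\hat\lambda(\hat s,\ell))=R(\lambda^*)+o_P(1)\le\inf_{\lambda\in[\lambda_0,\infty]^K}R(\lambda)+o_P(1)$$

*for every fixed $\lambda_0>0$.*

### 3.1 Proof of Theorem 1

We use three lemmas, all under (H1–3). The first is the source of both thresholds.

**Lemma 1.** *W.h.p., $\tilde B\succeq cI$ for all $\ell\in V'$. Moreover,*

$$\sup_{\ell\in V'}\|\hat a(\sigma,\ell)-a\|_1=O_P\Big(\min\Big\{\frac{\sqrt n}{m},\ \frac{C^K}{\sqrt m}\Big\}\Big).$$

The second controls cross-validation on the sets

$$\mathcal L_T=\Big\{\lambda\in(0,\infty]^K:\ \sum_g\frac{p_g}{n\lambda_g}\le T\Big\}.$$

**Lemma 2.** *Let $T=T_n\ge2$ satisfy $KT^2\log T=o(n)$. Then*

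$$\sup_{\lambda\in\mathcal L_T}\Big|\frac{\mathrm{CV}(\lambda)}{R(\lambda)}-1\Big|=o_P(1),\qquad \inf_{\lambda\in\mathcal L_T}R(\lambda)\ge R(\lambda^*)-o_P(1).$$

The third shows that $\ell^1$ accuracy suffices for prediction.

**Lemma 3.** *Let $a'\ge0$ be random with $\|a'-a\|_1=o_P(1)$, and let $\lambda_g=p_g\sigma^2/(na_g')$. Then $R(\lambda)=R(\lambda^*)+o_P(1)$.*

*Proof of Theorem 1.* W.h.p., $\|\hat u\|\le\|\tilde w\|^2\le C$ and $B_{gg}=\tilde B_{gg}\ge c$. By (5), for all $s\in V$ and $\ell\in V'$,

$$\sum_g\frac{p_g}{n\hat\lambda_g}=\frac{\|\hat a\|_1}{s^2}\le C\sqrt K=:T .$$

Enlarge $C$ so that $T\ge2$ and $[\lambda_0,\infty]^K\subset\mathcal L_T$. Under either (i) or (ii) we have $K^2\log n=o(n)$, so Lemma 2 applies. By the definition of $\hat s$,

$$R(\hat\lambda(\hat s,\ell))\le(1+o_P(1))\,R(\hat\lambda(\sigma,\ell)).$$

Under either condition the bound in Lemma 1 tends to zero. Lemma 3 then gives $R(\hat\lambda(\sigma,\ell))=R(\lambda^*)+o_P(1)$. Also $R(\lambda^*)=O_P(1)$, since $\mathbb ER(\lambda^*)\le\sigma^2+h_2\sum_g a_g$. The second statement of Lemma 2 supplies the remaining inequalities. ∎

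## 4 The thresholds are sharp

**Theorem 2 (Failure of the whole path).** *Fix $\eta\in(0,\frac12)$ and $H\ge9$. Let $m=m_n\to\infty$ be multiples of $6$ with $m\le n^{1/2-\eta}$. There is a sequence of models (2) satisfying (H1–3), with $\sigma=1$ and constants depending only on $\eta$ and $H$, as follows.*

*The features have unit variance, and $\Sigma$ is block diagonal with blocks of size at most $3$. The same distribution is of the form (2) for two partitions:*

- *a **balanced** partition, in which every group has size $m$;*
- *a **coarse** partition, whose smallest group has size $m$ and which has $K\le\log_2m$ for large $n$.*

*For either partition, w.h.p.,*

$$\inf_{s>0,\ \ell>0}R(\hat\lambda(s,\ell))\ge H,\qquad R(\lambda^*)\le3+\sqrt H .$$

*For some fixed $\lambda_0>0$, also $\inf_{\lambda\in[\lambda_0,\infty]^K}R(\lambda)\le3+\sqrt H$ w.h.p.*

The infimum is taken after the data are drawn, so no rule for choosing $s$ and $\ell$ avoids the loss. Weighting the equations in (3) by a function of the group sizes does not give a general remedy either, because it changes nothing for the balanced partition.

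### 4.1 σ-Ridge regression and its competitors

The Group Lasso replaces the penalty in (1) by $\lambda^{\rm gl}\sum_g\sqrt{p_g/p}\,\|w_g\|$. Corollary 5 of IL shows that, under their assumptions, it cannot asymptotically improve on σ-Ridge. In our example it improves on σ-Ridge by an arbitrarily large factor.

**Corollary 1.** *Consider the models of Theorem 2.*

1. *For either partition and any sufficiently large fixed $T$, a minimizer of $\mathrm{CV}$ over $\mathcal L_T$ has risk $R(\lambda^*)+o_P(1)$.*
2. *For the coarse partition, there is a data-dependent $\lambda^{\rm gl}$, bounded away from zero w.h.p., at which the Group Lasso has a solution with risk $R(\lambda^*)+o_P(1)$.*

### 4.2 The construction

Set

$$\delta=\frac\eta{10},\qquad q=2^{-1+\delta},\qquad\beta=2^{-8\delta},\qquad L=\Big\lceil\Big(\frac12+\delta\Big)\log_2m\Big\rceil,\qquad\gamma=1+\frac1H .$$

Note that $\frac12<q<\beta<1$. Two further constants, $\rho\in(0,1)$ and $A>0$, are chosen in Section 4.3. The features are arranged in *cells* of size $m$.

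**The tree.** Take a rooted tree of depth $L$. The root has one child, and every vertex at depths $1,\dots,L-1$ has four children. Each vertex is a cell.

To each edge assign $m/6$ triples of features, each with one member in the parent cell and two in the child cell. All triples are disjoint. An interior cell contributes $4\cdot m/6+2\cdot m/6=m$ features to triples. This leaves $5m/6$ *unlinked* features in the root and $2m/3$ in each leaf.

Features in the same triple have correlation $\rho$, and all other correlations vanish. Thus $\Sigma$ has spectrum in $[1-\rho,3]$. The root has signal $A$. Depth $g\ge1$ has total signal $A\beta^{L-g}$, divided equally among its $4^{g-1}$ cells.

**The bulk.** Add $\lceil\gamma n/m\rceil$ cells of independent standard normal features, with total signal $H$ divided equally among them.

**The partitions.** The balanced partition is the partition into cells. The coarse partition has one group for each depth $0,\dots,L$ and one group, indexed by $f$, for the bulk. It has $L+2\le\log_2m$ groups for large $m$.

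The total signal is at most $A+A/(1-\beta)+H$. Let $\mathcal T$ denote the set of tree features, and let $e_0$ be the coordinate vector of the root. The choice of $L$ gives

$$
|\mathcal T|\le m4^L\le4n^{1-\eta},\qquad 2^{-L}\asymp m^{-1/2-\delta},\qquad q^L\le m^{-1/2-\delta/4},\qquad c\,m^{-\eta/2}\le\beta^L\le m^{-4\delta}. \tag{6}
$$

### 4.3 An idealized moment system

Given $t\in(0,1]$ and $\mu\in[1,3]$, define a block diagonal matrix $\bar M$ on $\mathcal T$. On each triple it has diagonal entries $1$ and off-diagonal entries $t$. On each unlinked feature it equals $\mu$. Compute $\bar B$ from $\bar M$ as $B$ is computed from $M$, and extend it by zero to the bulk.

For the coarse partition, the tree block of $\bar B$ is a tridiagonal matrix $\mathsf B$. Counting triples gives

$$
\mathsf B_{g,g+1}=\mathsf B_{10}=\frac{t^2}3,\qquad \mathsf B_{g,g-1}=\frac{4t^2}3\ \ (g\ge2),\qquad \mathsf B_{gg}=1+\frac{t^2}3\ \ (0<g<L), \tag{7}
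$$

and $\mathsf B_{00},\mathsf B_{LL}\in[1,9]$. For the balanced partition, $\bar B$ is symmetric and invariant under the automorphisms of the rooted tree. On vectors that are constant at each depth, it acts on the depth totals as $\mathsf B$.

For either partition, define $\|y\|_*^2=\sum_g y_g^2\,m/p_g$. For the balanced partition this is the Euclidean norm. Multiplying $M$, $N$ and $\tilde w$ by a common positive scalar does not change (3). Put $c_0=(\sqrt\gamma-1)^2/2$.

**Lemma 4 (Reduction).** *W.h.p. the following holds simultaneously for all $\ell>0$ and both partitions. After such a rescaling, there are $\mu\in[1,3]$ and $t\le1$ with $t\ge1-3(1-\rho)(1+1/c_0)$ for which:*

*(a) $cI\preceq\tilde B\preceq CI$, and hence $\|By\|_*\asymp\|y\|_*$. Also $\|M\|$, $\|N\|$ and $\|\hat u\|_1$ are at most $C$, and $\|v\|_*\le C\sqrt{m/n}$. For the coarse partition, $v_f\ge c$.*

*(b) If $y$ is supported on the tree, then $\|(B-\bar B)y\|_*\le Cn^{-\eta/2}\|y\|_*$. The tree coordinates of $(B-\bar B)y$ have $\ell^1$ norm at most $Cn^{-\eta/2}\|y\|_1$.*

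*(c) $\|\xi\|\le m^{-1/2}\log m$, and*

$$\hat u=Ba^\circ+v+\phi e_0+\xi' .$$

*Here $a^\circ$ agrees with $a$ except at the root, where $a^\circ_0=A+o(1)$, and*

$$\frac{m^{-1/2}}{\log m}\le|\phi|\le m^{-1/2}\log m,\qquad\|\xi'\|_*\le m^{-1/2-2\delta}\log m .$$

Thus the noise reduces, to leading order, to one number $\phi$ at the root. The next two lemmas are deterministic. The first says that solutions of the idealized equations shrink by almost a factor of two with each step towards the root.

**Lemma 5 (Recurrence).** *There are $t_0\in(0,1)$ and $C_1$, depending only on $\delta$, such that for $t\in[t_0,1]$, $y\in\mathbb R^{L+1}$ and $0\le k\le L$,*

$$|y_{L-k}|\le C_1\Big(q^k|y_L|+\sum_{j<k}q^{k-j}\,|(\mathsf By)_{L-j}|\Big).$$

The second says that a nonnegativity constraint near the leaves is strictly active.

**Lemma 6 (An active constraint).** *There are $k_0$ and $C_3$, depending only on $\delta$, such that $2C_1q^k<\beta^k/2$ for $k\ge k_0$ and the following holds. Take the balanced partition, and suppose*

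$$t\in[t_0,1],\qquad L\ge k_0+5,\qquad a_0^\circ\ge A\beta^L,\qquad|\phi|>C_3AL^2q^L .$$

*Let $\bar a$ minimize $\|\bar B(z-a^\circ)-\phi e_0\|$ over $z\ge0$ on the tree, where the tree block of $\bar B$ is invertible. Let $\bar\nu=\bar B(\bar B(\bar a-a^\circ)-\phi e_0)$. Then for some $j<k_0$,*

$$\bar\nu_u\ge Aq^{k_0}4^{-L}\qquad\text{for every cell $u$ at depth }L-j .$$

We now choose $\rho$ so that $1-3(1-\rho)(1+1/c_0)\ge t_0$, and then set

$$A=\frac{H}{(1-\rho)\,\beta^{k_0}} .$$

With this choice, discarding coefficients of total squared norm at least $A\beta^{k_0}-o(1)$ forces $R\ge1+H-o(1)$.

### 4.4 Proof of Theorem 2

We prove the lower bound here. The upper bounds are proved in Appendix B.4.

We work on the event of Lemma 4. We also assume that $\|Y\|^2\le Cn$ and

$$
\sum_{\text{cells }u}\big|\|w_u\|^2-a_u\big|=o(1). \tag{8}
$$

This holds w.h.p., because the sum has mean $O(m^{-1/2})$. All estimates below are uniform in $s$ and $\ell$. By (6) and Lemma 4,

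$$
n^{-\eta/2}|\phi|+\|\xi'\|_*+(1+s^2)\|v\|_*=o(2^{-L})\quad\text{if }s^2\le n^{\eta/4},\qquad\text{and}\qquad L^2q^L=o(|\phi|). \tag{9}
$$

#### The coarse partition

If $\hat a_f=0$, the bulk is discarded and $R\ge1+\|w_f\|^2=1+H-o(1)$. So suppose $\hat a_f>0$. Then (4) gives $(B^\top b)_f>0$, whence $s^2B_{ff}v_f\le(B^\top\hat u)_f\le C$. Therefore $s\le C$. By (5), also $\|\hat a\|\le C$.

*Step 1: some depth is discarded.* Suppose not. Then all coordinates of $\hat a$ are positive, and (4) gives $B\hat a=b$. Thus $y=\hat a-a^\circ$ solves

$$By=\phi e_0+\xi'+(1-s^2)v .$$

Let $\bar y=\phi\,\mathsf B^{-1}e_0$, extended by zero. By Lemma 4(a,b) it is well defined and $\|\bar y\|_*\le C|\phi|$. By (9),

$$\|y-\bar y\|_*\le C\|B(y-\bar y)\|_*=o(2^{-L}).$$

Since $p_L/m=4^{L-1}$, this gives $|y_L-\bar y_L|=o(1)$, so $|\bar y_L|\le C$. Lemma 5 now yields $|\bar y_0|+|\bar y_1|\le Cq^L$. Hence $|\phi|=|(\mathsf B\bar y)_0|\le Cq^L$, contradicting (9).

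*Step 2: the discarded depth is near the leaves.* Define $a'$ by changing the $f$-th coordinate of $a$ so that $(b-Ba')_f=0$. The change is bounded, because $s\le C$ and $B_{ff}\ge c$. For a depth $g$, both $B_{gf}$ and $v_g$ are $O(p_g/n)$. Therefore

$$\|b-Ba'\|\le\|\xi\|+C|\mathcal T|/n\le Cm^{-\eta}.$$

Since $\hat a_f>0$, the point $\hat a$ remains optimal in (3) when the constraint on $z_f$ is removed. So $\|b-B\hat a\|\le\|b-Ba'\|$, and $\|B(\hat a-a')\|\le Cm^{-\eta}$.

Now let $y$ be the tree part of $\hat a-a$, so that $\|y\|_1\le C\sqrt L$. Lemma 4(b), the bound on $B_{gf}$ and (6) give

$$\|\mathsf By\|_\infty\le C\sqrt L\,m^{-\eta}=o(\beta^L).$$

Nonnegativity of $\hat a$ gives $y_L\ge-A$ and $y_{L-1}\ge-A$. The last row of $\mathsf B$ then gives $y_L\le\frac43A+o(1)$, so $|y_L|\le2A$. By Lemma 5, for $k_0\le k\le L$,

$$|y_{L-k}|\le2C_1Aq^k+o(\beta^L)<A\beta^k\le a_{L-k}.$$

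None of these depths is discarded. The depth found in Step 1 is therefore $L-j$ for some $j<k_0$, and it carries signal at least $A\beta^{k_0}$. By (8), $R\ge1+H-o(1)$.

#### The balanced partition

Here $B=\tilde B$ is symmetric.

*Case 1: $s^2>n^{\eta/4}$.* If $\hat a_u>0$, then (4) gives $c\,\hat a_u\le(B^2\hat a)_u\le(B\hat u)_u$. Summing over $u$ yields $\|\hat a\|_1\le C$.

A cell with $\hat\lambda_u<s$ has $\hat a_u>ms/n$, so there are $o(n/m)$ such cells. Let $U$ be the union of the other bulk cells. By (8), $\|w_U\|^2=H-o(1)$. Comparing the objective (1) with its value at zero gives $s\|\hat w_U\|^2\le\|Y\|^2/n$. Hence

$$R\ge1+\|\hat w_U-w_U\|^2=1+H-o(1).$$

*Case 2: $s^2\le n^{\eta/4}$.* By Lemma 4 and (9), Lemma 6 applies. Extend $\bar a$ by $a$, and $\bar\nu$ by zero, on the bulk. Then $\bar a\ge0$, $\bar\nu\ge0$ and $\langle\bar a,\bar\nu\rangle=0$.

Comparison with $z=a^\circ$ shows that the idealized residual has norm at most $|\phi|$, and so $\|\bar a-a^\circ\|\le C|\phi|$. Let $G(z)=B(Bz-b)$. Two applications of Lemma 4(b), together with Lemma 4(c) and (9), give

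$$\|G(\bar a)-\bar\nu\|=o(2^{-L}).$$

By (4),

$$\langle G(\hat a)-\bar\nu,\ \hat a-\bar a\rangle=-\langle G(\hat a),\bar a\rangle-\langle\bar\nu,\hat a\rangle\le0 .$$

On the other hand, $G(\hat a)-\bar\nu=B^2(\hat a-\bar a)+G(\bar a)-\bar\nu$. Since $cI\preceq B\preceq CI$, we get first $\|\hat a-\bar a\|=o(2^{-L})$ and then

$$\|G(\hat a)-\bar\nu\|^2=o(4^{-L}).$$

Consider the depth $L-j$ given by Lemma 6. Each of its cells with $\hat a_u>0$ has $G(\hat a)_u=0$, and so contributes at least $c\,16^{-L}$ to the last display. There are therefore only $o(4^L)$ such cells, out of at least $4^{L-k_0}$. All the others are discarded. By (8), their coefficients have total squared norm at least $A\beta^{k_0}-o(1)$. Hence $R\ge1+H-o(1)$. ∎

## 5 Discussion

In model (2) with bounded total signal, σ-Ridge is optimal for much smaller groups than the original analysis required. Theorems 1 and 2 locate the boundary of this guarantee up to a factor $n^{o(1)}$ in $m$, and to the exact order in $K$.

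Theorem 2 is a worst-case statement, with three limits of scope.

- The correlation $\rho$ is fixed in $n$, but it approaches one as $\eta\to0$ or $H\to\infty$. We have not determined the critical exponent for a given condition number.
- The loss is large relative to the oracle risk, but it is a small fixed fraction of the variance of $Y$.
- The tree coefficients have variance much larger than $1/p$, as is unavoidable when $o(n)$ features carry a fixed share of the signal. The example does not address models in which every coefficient has variance $O(1/p)$, which is the scaling in assumption (HD4) of IL. When all $p_g\asymp n$, that scaling is equivalent to bounded total signal.

Because the entire path fails, any repair must change the path itself. It would be interesting to know whether penalized moment equations, such as those of van Nee et al. (2021), are optimal under (H1–3) alone.

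## Appendix A: Proofs for Section 3

We use three standard facts about standard Gaussian vectors and matrices.

- **(G1)** The singular values of a $k\times k'$ matrix, $k\ge k'$, lie within $\sqrt{k'}+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(G2)** For $E\succeq0$, with probability at least $1-2e^{-x}$,
$$-2\|E\|_F\sqrt x\le\zeta^\top E\zeta-\operatorname{tr}E\le2\|E\|_F\sqrt x+2\|E\|x$$
(Laurent and Massart, 2000).
- **(G3)** If a set has probability at least $\frac12$, the probability of lying at distance more than $x$ from it is at most $e^{-x^2/2}$ (Ledoux, 2001).

Under (H1–3), w.h.p. $\|X\|+\|\varepsilon\|\le C\sqrt n$ and $\|w\|\le C$.

### A.1 Lemma 1

*Invertibility.* We show that w.h.p. $\tilde B\succeq c'I$ for every matrix $M\succeq cS$. This covers all $\ell\in V'$.

Given $y\in\mathbb R^K$, let $D$ be diagonal with entries $y_g/\sqrt{p_g}$ on $\mathcal G_g$, so that $\|D\|_F=\|y\|$. Using $M\succeq cS$ twice,

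$$y^\top\tilde By=\operatorname{tr}(DMDM)\ge c^2\operatorname{tr}(DSDS)=c^2\|XDX^\top/n\|_F^2 .$$

Split the rows of $X$ into halves $X_1$ and $X_2$. For a fixed matrix $E$, (G2) gives $\|X_1E\|_F^2\ge cn\|E\|_F^2$ except with probability $2e^{-cn}$, and likewise for $X_2$. Applying this to the two halves in turn,

$$\|XDX^\top\|_F\ge\|X_1DX_2^\top\|_F\ge cn\|y\|$$

except with probability $4e^{-cn}$. The seminorm $y\mapsto\|XDX^\top/n\|_F$ is at most $\|S\|\|y\|$. A net of the unit sphere with $C^K=e^{o(n)}$ points therefore extends the lower bound to all $y$.

*Concentration.* Let $\zeta$ be standard Gaussian. For matrices $F_1,F_2$ with $p$ rows, let $\Theta(F_1,F_2)_g$ be $\langle F_{1,g}\zeta,F_{2,g}\zeta\rangle$ minus its mean. Its variance is at most $2\|F_{1,g}\|^2\|F_{2,g}\|_F^2$.

Suppose $F_1$ and $F_2$ depend smoothly on a parameter in a compact interval. Bound the supremum of $\|\Theta\|$ by its value at an endpoint plus the integral of $\|\partial\Theta\|$. This gives

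$$
\mathbb E\sup\|\Theta(F_1,F_2)\|\le C\,\sup\max_g\big(\|F_{1,g}\|+\|\partial F_{1,g}\|\big)\cdot\sup\big(\|F_2\|_F+\|\partial F_2\|_F\big). \tag{10}
$$

Given $X$, we can write $\tilde w=F\zeta$ with $F=[\,M\operatorname{Cov}(w)^{1/2},\ \sigma N/\sqrt n\,]$, and then $\xi=\Theta(F,F)$. Both $F$ and $\partial_\ell F$ have operator norm $O(m^{-1/2})$ and Frobenius norm $O(1)$. Hence $\sup_\ell\|\xi\|=O_P(m^{-1/2})$.

*The $\ell^1$ bound.* Let $y=\hat a(\sigma,\ell)-a$. The vector $B\hat a$ is the projection of $Ba+\xi$ onto a convex cone that contains $Ba$. So $\|By\|\le\|\xi\|$, and

$$\|y\|_1\le\sqrt p\,\|P^{-1/2}y\|\le C\sqrt p\,\|P^{-1/2}By\|\le C\sqrt{p/m}\,\|\xi\| .$$

Also $\det B=\det\tilde B\ge c^K$, and the columns of $B$ have norm at most one. Cramer's rule and Hadamard's inequality give $|y_g|\le c^{-K}\|\xi\|$ for each $g$. These two estimates prove the lemma. ∎

### A.2 Lemma 2

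Let $\Lambda$ be the diagonal penalty matrix, $Q=(S+\Lambda)^{-1}$ and $J=QX^\top/\sqrt n$. By continuity we may take all penalties finite. Superscripts $(i)$ and $(12)$ indicate deleted observations.

Let $\mathcal E$ be the event that $\|X\|+\|\varepsilon\|\le C\sqrt n$ and the following holds. For every union $U$ of groups with $|U|\le n/4$, the smallest singular value of $X_U$ is at least $c\sqrt n$, even after up to two rows are deleted. By (G1) and a union bound over at most $n^22^K$ choices, $\mathcal E$ holds w.h.p.

For $\lambda\in\mathcal L_T$, the set $U$ of features with penalty at most $1/(4T)$ has $|U|\le n/4$. On $\mathcal E$, every vector $z$ satisfies

$$\|Xz\|/\sqrt n\ge c\|z_U\|-C\|z_{U^c}\|,\qquad z^\top\Lambda z\ge\|z_{U^c}\|^2/(4T).$$

Together with $JJ^\top=QSQ\preceq Q$, this gives

$$
\|Q\|\le CT,\qquad\|J\|\le C\sqrt T. \tag{11}
$$

The same bounds hold with one or two observations deleted.

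Put $r=(Y-X\hat w)/\sqrt n$, $d_i=Y_i-x_i^\top\hat w^{(i)}$ and $\kappa_i=1+x_i^\top Q^{(i)}x_i/n$. On $\mathcal E$ we have $1\le\kappa_i\le CT$. The usual leave-one-out identities are

$$
\hat w-\hat w^{(i)}=Qx_id_i/n,\qquad\mathrm{CV}=\sum_i\kappa_i^2r_i^2 . \tag{12}
$$

In Steps 1–3 we condition on $w$, with $\|w\|\le C$.

*Step 1: a fixed sequence $\lambda\in\mathcal L_T$.* Let $R^{(i)}=R(\hat w^{(i)})$. Each $\zeta_i=d_i/\sqrt{R^{(i)}}$ is exactly standard normal. By (11) and (12), on $\mathcal E$,

$$\|\hat w-\hat w^{(i)}\|\le C\sqrt{T/n}\,|\zeta_i|\sqrt{R^{(i)}} .$$

Since $T=o(\sqrt n)$, it follows that $\max_i|R^{(i)}/R-1|=o_P(1)$.

For $i=1,2$, let $\zeta_i'=(Y_i-x_i^\top\hat w^{(12)})/\sqrt{R^{(12)}}$. These are independent standard normals. Given all observations except the first, $\zeta_1-\zeta_1'$ is centered Gaussian with variance at most

$$C\|\hat w^{(1)}-\hat w^{(12)}\|^2/R^{(12)}=O_P(T/n).$$

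The same holds for $\zeta_2-\zeta_2'$. So $(\zeta_1,\zeta_2)$ converges in law to an independent pair, and uniform integrability gives $\operatorname{Cov}(\zeta_1^2,\zeta_2^2)\to0$. By exchangeability, $n^{-1}\sum_i\zeta_i^2\to1$ in probability. Hence $\mathrm{CV}/R\to1$ in probability.

Next, let $\bar\kappa=1+\operatorname{tr}(\Sigma Q)/n$. On $\mathcal E$, replacing $Q$ by its rank-one perturbation $Q^{(i)}$ changes $\bar\kappa$ by $O(T/n)$. Moreover $\|Q^{(i)}\|_F^2\le CT\operatorname{tr}(\Sigma Q^{(i)})$. Applying (G2) with $x=2\log n$ gives $\max_i|\kappa_i/\bar\kappa-1|=o_P(1)$.

Fix a tolerance $\epsilon\in(0,\frac14)$. The sequences of $\lambda$ and $w$ were arbitrary. So for large $n$, uniformly in both, the event

$$\mathcal B_\lambda=\mathcal E\cap\Big\{\big|\sqrt{\mathrm{CV}/R}-1\big|\le\epsilon,\ \ \max_i\kappa_i\le2\min_i\kappa_i\Big\}$$

has probability at least $\frac12$.

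*Step 2: an exponential bound.* Regard $(X\Sigma^{-1/2},\varepsilon/\sigma)$ as a standard Gaussian vector. Take one data set in $\mathcal E$ and another, marked by primes, in $\mathcal B_\lambda$. Suppose their distance is $\Delta\sqrt n$ with $\Delta\le1/T$. Put

$$E=(X-X')/\sqrt n,\qquad z=E(w-\hat w')+(\varepsilon-\varepsilon')/\sqrt n .$$

Then $\|E\|\le C\Delta$ and $\|z\|\le C\Delta\sqrt{R'}$. Subtracting the two sets of normal equations gives

$$
\hat w-\hat w'=Jz+QE^\top r',\qquad r-r'=(I-XQX^\top/n)z-J^\top E^\top r' . \tag{13}
$$

The norms defined by $S^{(i)}+\Lambda$ and $S'^{(i)}+\Lambda$ differ by at most $C\Delta$ times the Euclidean norm. By (11) they agree up to a factor $1+C\sqrt T\Delta$, and so do their dual norms. The dual norm of $(x_i-x_i')/\sqrt n$ is at most $C\sqrt T\Delta$. Since $\sqrt{\kappa_i-1}$ is the dual norm of $x_i/\sqrt n$, we obtain

$$|\kappa_i/\kappa_i'-1|\le C\sqrt T\Delta .$$

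On $\mathcal B_\lambda$ we have $\max_i\kappa_i'\le CT$ and $\max_i\kappa_i'\cdot\|r'\|\le2\sqrt{\mathrm{CV}'}$. Combining these bounds with (11)–(13),

$$\big|\sqrt R-\sqrt{R'}\big|+\big|\sqrt{\mathrm{CV}}-\sqrt{\mathrm{CV}'}\big|\le CT\Delta\big(\sqrt{R'}+\sqrt{\mathrm{CV}'}\big)\le CT\Delta\sqrt{R'} .$$

So every point of $\mathcal E$ within distance $c\epsilon\sqrt n/T$ of $\mathcal B_\lambda$ satisfies $|\sqrt{\mathrm{CV}/R}-1|\le2\epsilon$. By (G3),

$$\mathbb P\big(\mathcal E,\ |\sqrt{\mathrm{CV}/R}-1|>2\epsilon\big)\le\exp(-c\epsilon^2n/T^2).$$

*Step 3: uniformity in $\lambda$.* Let $\tau_g=1/(1+\lambda_g)\in[0,1]$. For two penalty vectors and the same data,

$$
Q_\lambda-Q_{\lambda'}=Q_\lambda(I+\Lambda)\,\operatorname{diag}(\tau-\tau')\,(I+\Lambda')Q_{\lambda'}, \tag{14}
$$

where the diagonal matrix is constant on groups. On $\mathcal E$, the matrix $Q(I+\Lambda)=Q+I-QS$ has norm at most $CT$. The same holds for $Q^{(i)}$. By (12), $\sqrt R$ and $\sqrt{\mathrm{CV}}$ are therefore $CT^3$-Lipschitz on $\mathcal L_T$ with respect to $\|\tau-\tau'\|_\infty$.

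The set $\mathcal L_T$ contains a net of mesh $c\epsilon/T^3$ with at most $(CT^3/\epsilon)^K$ points. Since $R\ge\sigma^2$ and $K\log T=o(n/T^2)$, a union bound proves the first claim.

*Step 4: the oracle.* Write $\hat w^*=\hat w(\lambda^*)$. Given $(X,Y)$, we have $w\sim\mathcal N(\hat w^*,\sigma^2Q_{\lambda^*}/n)$. By (H3), $\lambda^*\in\mathcal L_C$, so $\|Q_{\lambda^*}\|\le C$ w.h.p.

Let $D=\|\Sigma^{1/2}(\hat w(\lambda)-\hat w^*)\|$. When $\|Q_{\lambda^*}\|\le C$, the difference $R(\lambda)-R(\lambda^*)$ is conditionally Gaussian with mean $D^2$ and variance at most $CD^2/n$. It falls below $-\epsilon$ with probability at most $e^{-cn\epsilon}$. A union bound over the same net, together with $R(\lambda^*)=O_P(1)$, proves the second claim. ∎

### A.3 Lemma 3

W.h.p. $\lambda\in\mathcal L_C$. Then (11) and (14) give

$$\|\hat w(\lambda)-\hat w^*\|^2\le C\sum_g(\tau_g-\tau_g^*)^2\|z_g\|^2,\qquad z=(I+\Lambda^*)\hat w^* .$$

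By the normal equations, $z=\mathbb E[w+X^\top\varepsilon/n\mid X,Y]$. Let $\pi_g=a_g+\sigma^2p_g/n$, so that $\sum_g\pi_g\le C$. Jensen's inequality gives $\mathbb E\|z_g\|^4\le C\pi_g^2$.

Since $\tau_g=a_g'/(a_g'+\sigma^2p_g/n)$, we have $|\tau_g-\tau_g^*|\le\min\{1,|a_g'-a_g|/\pi_g\}$. By Cauchy–Schwarz, the sum above is at most

$$\Big(\sum_g\pi_g(\tau_g-\tau_g^*)^4\Big)^{1/2}\Big(\sum_g\frac{\|z_g\|^4}{\pi_g}\Big)^{1/2}\le\|a'-a\|_1^{1/2}\,O_P(1)=o_P(1).$$

The claim follows because $\sqrt R$ is Lipschitz in $\hat w$ and $R(\lambda^*)=O_P(1)$. ∎

## Appendix B: Proofs for Section 4

### B.1 Lemma 4

*Part (a).* Rescale first by $1+\ell$, and put $\theta=1/(1+\ell)$. Then

$$M=X^\top\Gamma X/n,\qquad N=X^\top\Gamma/\sqrt n,\qquad\Gamma=\big(\theta XX^\top/n+(1-\theta)I\big)^{-1}.$$

Let $W=X_fX_f^\top/n$. Since $\gamma>1$, (G1) gives $c_0I\preceq W\preceq XX^\top/n\preceq CI$ w.h.p. The lower bound also holds, simultaneously, with any one bulk cell removed.

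Thus $M\succeq cS$, and $M$, $N$ and their first two derivatives are bounded uniformly over $\theta\in[0,1]$. The lower bound on $\tilde B$ follows from Appendix A.1. The upper bound holds because $\tilde B$ is symmetric and similar to $B$, whose column sums are bounded. Finally, $\|\hat u\|_1=\|\tilde w\|^2\le C$, $v_g\le Cp_g/n$ and $v_f=\operatorname{tr}(\Gamma W\Gamma)/n\ge c$.

*Approximation of $M$.* Let $W_\theta=\theta W+(1-\theta)I$ and $\Psi=X_{\mathcal T}^\top W_\theta^{-1}X_{\mathcal T}/n$. The Schur complement formula gives

$$M_{\mathcal{TT}}=\Psi(I+\theta\Psi)^{-1}.$$

Let $\omega=\operatorname{tr}(W_\theta^{-1})/n$, and condition on $X_f$. Apply (G2) with $x=Cn^{1-\eta}$, over a $\frac14$-net of the unit sphere of $\mathbb R^{\mathcal T}$ and a grid of $n$ values of $\theta$. This shows that w.h.p.

$$\sup_\theta\|\Psi-\omega\Sigma_{\mathcal T}\|\le Cn^{-\eta/2}.$$

Put $\psi(z)=\omega z/(1+\theta\omega z)$ and $M^\circ=\psi(\Sigma_{\mathcal T})$. The resolvent identity gives $\|M_{\mathcal{TT}}-M^\circ\|\le\|\Psi-\omega\Sigma_{\mathcal T}\|$.

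Repeat the argument with $\mathcal T\cup u$ in place of $\mathcal T$, for each bulk cell $u$. The approximating matrix then has a zero $(u,\mathcal T)$ block. After a union bound over $u$,

$$
\|M_{\mathcal{TT}}-M^\circ\|+\max_u\|M_{u\mathcal T}\|\le Cn^{-\eta/2}\qquad\text{for all }\theta\in[0,1]. \tag{15}
$$

The matrices in (15) have bounded second derivatives in $\theta$. Taylor's formula with step $n^{-\eta/4}$ shows that their first derivatives are $O(n^{-\eta/4})$.

On a triple, $M^\circ$ has diagonal entries $\mu_1=(\psi(1+2\rho)+2\psi(1-\rho))/3$ and off-diagonal entries $(\psi(1+2\rho)-\psi(1-\rho))/3$. On an unlinked feature it equals $\psi(1)$. Hence $M^\circ=\mu_1\bar M$, with

$$\mu=\frac{\psi(1)}{\mu_1},\qquad t=\frac{1-x}{1+2x}\ge1-3x,\qquad x=\frac{\psi(1-\rho)}{\psi(1+2\rho)} .$$

Since $\psi$ is nonnegative, increasing and concave, $\mu\in[1,3]$. Since $\theta\omega\le1/c_0$, we have $x\le(1-\rho)(1+1/c_0)$.

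The final rescaling is by $1/\mu_1$. This factor is bounded above and below, so it preserves all the estimates. In the rest of the proof we work before this rescaling, and write $B^\circ=\mu_1^2\bar B$.

*Part (b).* For each $j\in\mathcal T$, (15) and Cauchy–Schwarz give

$$\sum_{i\in\mathcal T}\big|M_{ij}^2-(M^\circ_{ij})^2\big|\le Cn^{-\eta/2}.$$

So the tree block of $B-B^\circ$ has absolute column sums at most $Cn^{-\eta/2}$, for either partition. This is the $\ell^1$ claim.

For the balanced partition this block is symmetric, so its operator norm obeys the same bound. The block of $B$ with bulk rows and tree columns has column sums at most $C$ and, by (15), row sums at most $Cn^{-\eta}$. Its operator norm is therefore at most $Cn^{-\eta/2}$. This proves the claim about $\|\cdot\|_*$ for the balanced partition.

The coarse matrices act in three steps: spread each coordinate evenly over its cells, apply the balanced matrix, and sum within groups. For $\|\cdot\|_*$, spreading is an isometry and summing is a contraction. The coarse claim follows.

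*Part (c).* For either partition, (10) gives $\sup_\theta\|\xi\|=O_P(m^{-1/2})$, as in Appendix A.1. It suffices to prove the decomposition for the balanced partition and then sum over cells.

Write $\tilde w=F\zeta$ as before. Let $w^{\rm root}$ be $w$ with all coordinates outside the root set to zero. Define $F_0$ by $F_0\zeta=M^\circ w^{\rm root}$, extended by zero on the bulk. Then

$$\xi=\Theta(F_0,F_0)+\Theta(F-F_0,F+F_0).$$

Outside the root, every coefficient has variance at most $C(\beta^L/m+1/n)$, because $4\beta>1$. By (15), the derivative bound that follows it, and (6), the rows of $F-F_0$ and of its derivative in any one cell have operator norm at most

$$Cm^{-1/2}\big(n^{-\eta/4}+\beta^{L/2}\big)+Cn^{-1/2}\le Cm^{-1/2-2\delta}.$$

By (10), the second term of $\xi$ is $O_P(m^{-1/2-2\delta})$, uniformly in $\theta$.

Let $s_1$ and $s_2$ be the averages of $mw_j^2$ over the linked and the unlinked root features, respectively. Linked root features lie in distinct triples. Therefore

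$$\Theta(F_0,F_0)=(s_1-A)\,B^\circ e_0+\tfrac56\,\psi(1)^2(s_2-s_1)\,e_0 .$$

Set $a_0^\circ=s_1=A+O_P(m^{-1/2})$. By part (b), replacing $B^\circ e_0$ by $Be_0$ costs $O_P(n^{-\eta/2}m^{-1/2})$, which we absorb into $\xi'$.

After the final rescaling, $\phi=\frac56\mu^2(s_2-s_1)$. The variable $\sqrt m\,(s_2-s_1)$ does not depend on $\ell$ and has a nondegenerate normal limit. This gives both bounds on $|\phi|$. ∎

### B.2 Lemma 5

For $2\le g\le L-1$, (7) gives

$$y_{g-1}=-\frac{3+t^2}{4t^2}\,y_g-\frac14\,y_{g+1}+\frac3{4t^2}(\mathsf By)_g .$$

At $t=1$ the companion matrix of this recurrence has characteristic polynomial $(z+\frac12)^2$. Its spectral radius is $\frac12<q$, so its operator norm is less than $q$ for a suitable norm on $\mathbb R^2$. By continuity the same is true for all $t\in[t_0,1]$, for some $t_0\in(\frac12,1)$.

Iterating gives the claim over the interior steps. The first and last steps use rows $L$ and $1$ of $\mathsf B$. They have bounded coefficients and only change the constant. ∎

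### B.3 Lemma 6

The minimizer $\bar a$ is unique, so by symmetry it is constant at each depth. Let $y$ be the vector of depth totals of $\bar a-a^\circ$, and put

$$r=\mathsf By-\phi e_0,\qquad\nu=\mathsf Br .$$

Then $\nu$ is the vector of depth totals of $\bar\nu$. It is nonnegative and vanishes at every depth where $\bar a>0$. In this proof, constants depend only on $\delta$.

Suppose $u$ is a cell at depth $L$ or $L-1$ with $\bar a_u>0$. Then $\bar\nu_u=0$ and $(\bar B^2)_{uu}\ge1$, so

$$\bar a_u\le(\bar B^2\bar a)_u=(\bar B^2a^\circ)_u .$$

Summing over each of the two depths gives $|y_L|+|y_{L-1}|+|r_L|\le CA$.

For $k\le L$, let $(\mathrm P_k)$ be the statement that $\nu_{L-j}\le Aq^j$ for all $j<k$. Under $(\mathrm P_k)$, Lemma 5 applied first to $r$ and then to $y$ gives, for all $i\le k$,

$$
|r_{L-i}|\le CA(i+1)q^i,\qquad|y_{L-i}|\le C_2A(i+1)^2q^i . \tag{16}
$$

We may take $C_2\ge2C_1$. Since $q<\beta$, we can choose $k_0$ so that $C_2(k+1)^2q^k<\beta^k/2$ for all $k\ge k_0$.

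Suppose $(\mathrm P_k)$ holds with $k_0\le k<L$. By (16), $|y_{L-k}|<A\beta^k$, so $\bar a>0$ at depth $L-k$. Then $\nu_{L-k}=0$, and $(\mathrm P_{k+1})$ holds. Thus $(\mathrm P_{k_0})$ implies $(\mathrm P_L)$.

But $(\mathrm P_L)$ and (16) give $|\phi|=|(\mathsf By)_0-r_0|\le C_3AL^2q^L$ for a suitable $C_3$, contrary to the hypothesis. So $(\mathrm P_{k_0})$ fails, and $\nu_{L-j}>Aq^j$ for some $j<k_0$. That depth has at most $4^L$ cells, which proves the claim. ∎

### B.4 The upper bounds in Theorem 2, and Corollary 1

We use the known limit for a single isotropic group (Dobriban and Wager, 2018; IL, Corollary 3). If $\Sigma=I$, $\sigma=1$, the signal is $H$ and $p/n\to\gamma$, then the risk of the posterior mean converges, in probability and in expectation, to

$$R_\infty=\frac{z+\sqrt{z^2+4\gamma/H}}{2\gamma/H},\qquad z=\gamma-1+\frac\gamma H .$$

For $\gamma=1+1/H$, we have $R_\infty\le zH/\gamma+\sqrt{H/\gamma}\le2+\sqrt H$.

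*A reference estimator.* Let $\hat w^\dagger$ minimize (1) with no penalty on the tree and penalty $\lambda_f^*$ on the bulk. As in the derivation of (11), this objective is $c$-strongly convex w.h.p.

Projecting out the columns of $X_{\mathcal T}$ shows that $\hat w_f^\dagger$ is the posterior mean in an isotropic model with $n-|\mathcal T|\sim n$ observations. Hence $1+\|\hat w^\dagger_f-w_f\|^2\to R_\infty$. On the tree,

$$\hat w^\dagger_{\mathcal T}-w_{\mathcal T}=(X_{\mathcal T}^\top X_{\mathcal T})^{-1}X_{\mathcal T}^\top\big(X_f(w_f-\hat w_f^\dagger)+\varepsilon\big).$$

Given $X_{\mathcal T}$, the projections of $X_f$ and $\varepsilon$ onto its column space are independent of $(w_f,\hat w_f^\dagger)$. The tree therefore contributes $O(|\mathcal T|/(n-|\mathcal T|-1))=o(1)$ to the expected risk. So $R(\hat w^\dagger)\to R_\infty$ in probability and in expectation.

*The oracle.* Revealing $w_{\mathcal T}$ can only lower the Bayes risk, and it leaves the isotropic model. Hence $\mathbb ER(\lambda^*)\ge R_\infty-o(1)$. Since $\hat w^*$ is the posterior mean,

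$$\mathbb E\|\Sigma^{1/2}(\hat w^\dagger-\hat w^*)\|^2=\mathbb ER(\hat w^\dagger)-\mathbb ER(\lambda^*)\to0 .$$

Thus $R(\lambda^*)\to R_\infty$ in probability.

By strong convexity, placing a penalty $\lambda_0$ on the tree moves $\hat w^\dagger$ by at most $C\lambda_0$ w.h.p. For a small fixed $\lambda_0$, the resulting risk is at most $3+\sqrt H$ w.h.p. This completes the proof of Theorem 2.

*Corollary 1, part 1.* For large fixed $T$ we have $\lambda^*\in\mathcal L_T$. Since $K=o(n)$, the claim follows from Lemma 2.

*Corollary 1, part 2.* For $x\ge0$, add the term $x\sum_{g=0}^L\sqrt{p_g/p}\,\|w_g\|$ to the objective that defines $\hat w^\dagger$, and call the minimizer $\hat w^x$. The added term is convex and $x\sqrt{|\mathcal T|/p}$-Lipschitz. By strong convexity, $\hat w^x$ is continuous in $x$, and $\|\hat w^x-\hat w^\dagger\|=o(1)$ uniformly for bounded $x$.

W.h.p. $\|\hat w_f^\dagger\|$ is bounded above and away from zero, because $\|w_f\|^2\to H$ and $R_\infty-1<H$. By the intermediate value theorem there is an $x$, bounded above and away from zero, such that

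$$x\sqrt{p_f/p}=\lambda_f^*\,\|\hat w_f^x\| .$$

At this $x$, the ridge penalty and the Group Lasso penalty on the bulk have the same gradient at $\hat w^x$. So $\hat w^x$ satisfies the optimality conditions of the Group Lasso with $\lambda^{\rm gl}=x$. Its risk is $R(\hat w^\dagger)+o_P(1)=R(\lambda^*)+o_P(1)$. ∎
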